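# Spatially Adaptive Online Prediction of Sums of Overlapping Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction of a noisy signal on a $d$-dimensional lattice whose $N$ points arrive in an adversarial order. Existing efficient oracle inequalities charge a signal for the number of pieces in a rectangular partition, and a sum of $k$ overlapping rectangles can have of order $k^d$ pieces. We give a polynomial time predictor that pays only $O_d(k\log^{d+1}N)$ for any signed sum of $k$ rectangles with a common, unknown height. The oracle inequality has leading constant one and holds simultaneously over subregions. It follows from a theorem for arbitrary dictionaries: a signal with values in an arithmetic progression of step $\eta$ costs, up to one logarithm, its $\ell^1$ norm times $\gamma_2/\eta$, where $\gamma_2$ is the factorization norm of the dictionary. No eigenvalue condition is imposed, and the noise needs only a finite variance. For every dictionary, the factor $\gamma_2$ is optimal up to logarithms. Consequences include fast rates for all set systems of small hereditary discrepancy, a distribution-free fast rate for ensembles of boxes, and spatially adaptive online prediction under bounded Hardy–Krause variation.

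## 1. Introduction

This paper concerns signals built by superposing simple shapes. Examples include counts of overlapping objects, multivariate empirical distribution functions, and ensembles of boxes fitted with a fixed step size.

Chatterjee and Goswami (2022) showed that sleeping experts give an oracle risk bound for piecewise constant signals on a lattice, in any order of arrival and simultaneously over subregions. Their penalty is the size of a rectangular partition, up to logarithms. Superposition is expensive in that measure. Let $h$ alternate between $0$ and $1$ on $2q$ consecutive blocks, and put
$$\theta(x)=h(x_1)+\dots+h(x_d).$$
This bounded signal is a sum of $k=dq$ rectangles, but every rectangular partition on which it is constant has at least $(2k/d)^d$ pieces. A related obstacle underlies their first open problem: the natural approximants for Hardy–Krause variation are not given by small partitions. We are led to two questions.

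1. **Q1:** *Can a polynomial time online predictor pay for the number of overlapping rectangles, rather than for the number of pieces they create, and do so locally?*

2. **Q2:** *Which property of a family of shapes makes such a guarantee possible?*

The difficulty is computational. Exponential weights over all sums of $k$ rectangles pays about $k\log N$, but takes time $N^{\Theta(k)}$. An adversary can reveal any subset of the lattice first, so we face sparse regression with an ill-conditioned design. Competing with the whole convex hull does not suffice, since its minimax total risk grows polynomially in $N$.

We answer Q1 affirmatively for rectangles of a common height. Our answer to Q2 is a small factorization norm or, equivalently up to logarithms, a small hereditary discrepancy.

### 1.1. Problem Setting

Let $K$ be a set of size $N\ge2$, and let $y=\theta^*+\sigma\epsilon\in\mathbb R^K$. Round $t\in[N]$ has three steps.

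- The adversary selects a new point $\rho(t)\in K$.
- The learner announces $\hat\theta_{\rho(t)}$.
- The value $y_{\rho(t)}$ is disclosed.

Let $\mathcal G_t$ be the history up to and including the choice of $\rho(t)$. We assume throughout that
$$\mathbb E[\epsilon_{\rho(t)}\mid\mathcal G_t]=0,\qquad \mathbb E[\epsilon_{\rho(t)}^2\mid\mathcal G_t]\le1,\qquad \sigma\vee\|\theta^*\|_\infty\le\lambda, \tag{1}$$
where $\lambda$ is known. The order may depend on $\theta^*$ and on past data. Our algorithm is deterministic, so taking $\sigma=0$ gives regret bounds for arbitrary bounded data.

We write $\|\cdot\|$ for the Euclidean norm, $\theta_S$ for restriction to $S$, and $C$ for an absolute constant.

### 1.2. A Complexity for Overlapping Shapes

Fix a nonzero dictionary $\Phi=(\phi_1,\dots,\phi_M)$ of functions on $K$, viewed as an $N\times M$ matrix. For $S\subset K$ and $f\in\mathbb R^S$, put
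$$\|f\|_\Phi=\min\Big\{\|\beta\|_1:\ f=\sum_j\beta_j\phi_j\text{ on }S\Big\},$$
with value $\infty$ if there is no such $\beta$. Fix also a factorization
$$\phi_j(s)=\langle u_s,v_j\rangle,\qquad \|u_s\|\le1,\qquad\|v_j\|\le\gamma. \tag{2}$$
The least possible $\gamma$ is the *factorization norm* $\gamma_2(\Phi)$. A factorization with $\gamma\le2\gamma_2(\Phi)$ can be found by semidefinite programming.

With $\Lambda=\log(2N+2M)$, define for $\theta\in\mathbb R^S$
$$\operatorname{Comp}(\theta)=\inf_{|c|\le\lambda,\ 0<\eta\le2\lambda}\Big\{\lambda^2\gamma\Lambda\,\frac{\|\theta-c\|_\Phi}{\eta}+\eta\sum_{s\in S}\operatorname{dist}(\theta_s-c,\eta\mathbb Z)\Big\}. \tag{3}$$
If the $\phi_j$ are integer valued and $\theta=c+\eta\sum_{i\le k}\pm\phi_{j_i}$, the second term vanishes. Then $\operatorname{Comp}(\theta)\le\lambda^2\gamma\Lambda k$, however the $k$ shapes overlap.

### 1.3. Summary of Our Results

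1. For any dictionary, we give a polynomial time predictor satisfying a simultaneous oracle inequality with penalty $\operatorname{Comp}$ (Theorem 3.1). Its dependence on $\gamma_2$ is optimal for every dictionary, up to two logarithms (Theorem 3.2).

2. On the lattice, a sum of $k$ rectangles with a common height costs $O_d(\lambda^2k\log^{d+1}N)$ (Theorem 4.2). The same predictor attains the rate $N^{-2/3}$, up to logarithms, under bounded Hardy–Krause variation, and it does so locally (Theorem 4.3).

3. The fast rate extends to all set systems of small hereditary discrepancy (Theorem 5.1) and to random design with an arbitrary covariate distribution (Theorem 5.2).

The common height is a real restriction. We do not obtain a penalty of order $k$ for $k$ unrelated real heights; see Section 6.3.

### 1.4. Closely Related Works

The protocol, the notion of spatial adaptivity and the use of sleeping experts over regions follow Chatterjee and Goswami (2022). Sleeping experts are developed in Freund et al. (1997).

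Gerchinovitz (2013) proves sparsity regret bounds for arbitrary designs, using a method not known to run in polynomial time. Efficient algorithms for $\ell^1$ balls have worst-case regret growing like a power of $N$ (Gerchinovitz and Yu, 2011). Efficient fast rates have required further structure, such as a curvature condition (Gaillard and Wintenberger, 2018) or small treewidth (Kelner et al., 2021). Zhang, Wainwright and Jordan (2014) give a conditional computational lower bound for estimators with sparse output. Gamarnik and Zadik (2018) exploit integer coefficients through lattice reduction, for random designs and very small noise. We know of no earlier efficient bound of order $k\,\mathrm{polylog}\,N$ for overlapping rectangles in arbitrary order.

Several of our ingredients are known.

- Learning a coefficient by betting is the method of Orabona and Pál (2016). Coordinatewise parameter-free learners are applied to dictionaries by Zhang, Cutkosky and Paschalidis (2023), and to wavelets by Liautaud et al. (2025).
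- Our betting factor adapts a device of Catoni (2012). See Aggarwal (2026) for another treatment of sleeping experts with heavy tails.
- The contraction in Lemma 2.2 is that of the Widrow–Hoff rule (Cesa-Bianchi et al., 1996). It also drives the online discrepancy algorithm of Alweiss et al. (2021).
- Our lower bound adapts the spectral lower bound for discrepancy of Nikolov and Talwar (2015).

The new step is to use the learner's own rounded predictions as a memory of the signal, and to learn corrections to that memory. Small $\gamma_2$ makes each correction cheaper than the error that made it necessary.

## 2. Aggregation of Experts Algorithm

In this section we rescale so that $\lambda=1$. All weights are updated by the factor
$$F(b,a)=1+ba+\tfrac12b^2(a^2-5).$$

**Lemma 2.1.** *Let $|b|\le1/4$, and let $a$ be random with $\mathbb Ea=\mu$ and $\mathbb Ea^2\le5$. Then $F(b,a)\ge1/4$, and*
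$$\mathbb EF(b,a)\le1+b\mu,\qquad \mathbb E\log F(b,a)\ge b\mu-13b^2.$$

*Proof.* The bound on $\mathbb EF$ is immediate. Put $q(x)=1+x+x^2/2\ge1/2$. Then
$$F(b,a)=q(ba)-\tfrac52b^2\ge q(ba)(1-5b^2)\ge\tfrac14.$$
Since $q(x)q(-x)=1+x^4/4\ge1$, we have $\log q(x)\ge-\log q(-x)\ge x-x^2/2$. Also $\log(1-5b^2)\ge-10b^2$. Now take expectations. ∎

By (1), the lemma applies conditionally on $\mathcal G_t$ to the residual of any prediction in $[-1,1]$.

An expert is specified by a region $S$, a background level $c$ and a step $\eta$. It keeps one coordinate for each dictionary element and one for each point of $S$. Let $I$ be the disjoint union of $[M]$ and $S$, and set
$$\kappa=360,\qquad\tau=\frac{\eta^2}{\kappa^2\Lambda},\qquad \alpha_j=\frac{\eta}{\kappa\gamma}\quad(j\in[M]),\qquad\alpha_s=\frac{\kappa\Lambda}{\eta}\quad(s\in S).$$

---

**Expert $\mathcal E(S,c,\eta)$.** Parameters: $S\subset K$, $|c|\le1$, $0<\eta\le2$.

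Initialize $w_j=v_j$ for $j\in[M]$. Initialize $w_s=0$ and $r_s=0$ for $s\in S$. Initialize $\omega_i^+=\omega_i^-=e^{-\Lambda}$ for $i\in I$.

In each round with $x=\rho(t)\in S$:

1. Compute $z_i=\langle u_x,w_i\rangle$ for $i\in I$.
2. Form
$$p=c+\sum_{s\in S}z_sr_s+\sum_{i\in I}\alpha_iz_i(\omega_i^+-\omega_i^-),$$
and predict the point $\hat y_x$ of $[-1,1]$ nearest to $p$.
3. On seeing $y_x$, multiply $\omega_i^\pm$ by $F(\pm\alpha_iz_i,\ y_x-\hat y_x)$ for $i\in I$.
4. Replace $w_i$ by $w_i-\tau z_iu_x$ for $i\in I$. Then set $w_x=\tau u_x$, and let $r_x$ be a point of $\eta\mathbb Z$ nearest to $\hat y_x-c$.

---

A subscript $t$ denotes the value used in round $t$. Sums over $t$ run over the rounds with $\rho(t)\in S$. The next lemma writes each new signal value in terms of the coefficients and the earlier values, in such a way that no earlier value is used heavily.

**Lemma 2.2.** *For every order the following hold.*

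*(a) If $f=\sum_j\beta_j\phi_j$ on $S$, then in every round with $\rho(t)\in S$,*
$$f_{\rho(t)}=\sum_{j\in[M]}z_{t,j}\beta_j+\sum_{s\in S}z_{t,s}f_s.$$

*(b) For each $i\in I$, we have $|\alpha_iz_{t,i}|\le1/4$ and $\alpha_i^2\sum_tz_{t,i}^2\le\Lambda$.*

*Proof.* (a) Put $v=\sum_j\beta_jv_j$, so that $f_s=\langle u_s,v\rangle$ on $S$. We claim that between rounds
$$\sum_j\beta_jw_j+\sum_{s\in S}f_sw_s=v. \tag{4}$$
This holds initially. Step 4 first changes the left side by $-\tau\langle u_x,v\rangle u_x=-\tau f_xu_x$. Setting $w_x$, which was zero, to $\tau u_x$ then cancels the change. Taking the inner product of (4) with $u_{\rho(t)}$ proves (a).

(b) Since $\tau\le1$ and $\|u_x\|\le1$,
$$\|w_i-\tau z_iu_x\|^2\le\|w_i\|^2-\tau z_i^2.$$
A dictionary vector starts with norm at most $\gamma$. Hence $|z_{t,j}|\le\gamma$ and $\sum_tz_{t,j}^2\le\gamma^2/\tau$. A point vector is created with norm at most $\tau$. Hence $|z_{t,s}|\le\tau$ and $\sum_tz_{t,s}^2\le\tau$. In both cases $|\alpha_iz_{t,i}|\le\eta/\kappa\le1/4$ and $\alpha_i^2\sum_tz_{t,i}^2\le\Lambda$. ∎

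**Proposition 2.3 (risk of one expert).** *For every $\theta\in\mathbb R^S$, the predictions of $\mathcal E(S,c,\eta)$ satisfy*
$$\mathbb E\|\hat y-\theta_S^*\|^2\le\|\theta-\theta^*_S\|^2+2+30\kappa\gamma\Lambda\frac{\|\theta-c\|_\Phi}{\eta}+\frac\eta4\sum_{s\in S}\operatorname{dist}(\theta_s-c,\eta\mathbb Z).$$

**Remark.** Suppose $\theta-c$ takes values in $\eta\mathbb Z$. The stored value $r_s$ is then exactly $\theta_s-c$, unless the prediction at $s$ missed $\theta_s$ by at least $\eta/2$. Correct stored values incur no charge in the analysis. The charge for an incorrect one is absorbed by the curvature of the squared loss.

*Proof.* Put $f=\theta-c$. The left side is at most $4N$, so we may assume that $f=\sum_j\beta_j\phi_j$ on $S$ with $\|\beta\|_1=\|f\|_\Phi$, and that
$$\|\theta-\theta_S^*\|^2\le4N,\qquad30\kappa\gamma\Lambda\|\beta\|_1/\eta\le4N. \tag{5}$$
Let $a_t=y_{\rho(t)}-\hat y_{\rho(t)}$ and $\mu_t=\mathbb E[a_t\mid\mathcal G_t]=\theta^*_{\rho(t)}-\hat y_{\rho(t)}$.

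*Step 1: linearization.* Since $|\theta^*_{\rho(t)}|\le1$, clipping gives $\mu_t(p_t-\hat y_{\rho(t)})\le0$. Therefore
$$
\begin{aligned}
\|\hat y-\theta_S^*\|^2-\|\theta-\theta_S^*\|^2
&=2\sum_t\mu_t(\theta_{\rho(t)}-\hat y_{\rho(t)})-\|\theta-\hat y\|^2\\
&\le2\sum_t\mu_t(\theta_{\rho(t)}-p_t)-\|\theta-\hat y\|^2.
\end{aligned} \tag{6}
$$
Define $\xi_j=\beta_j$ for $j\in[M]$, and $\xi_s=f_s-r_s$ for $s\in S$, where $r_s$ is the value stored when $s$ is revealed. By Lemma 2.2(a),
$$\theta_{\rho(t)}-p_t=\sum_{i\in I}z_{t,i}\xi_i-\sum_{i\in I}\alpha_iz_{t,i}(\omega^+_{t,i}-\omega^-_{t,i}). \tag{7}$$

*Step 2: learning the coefficients $\xi_i$.* Let $\Omega$ be the sum of all final weights. The initial weights sum to at most one. By Lemma 2.1, all weights are integrable and
$$\mathbb E\Omega\le1+\mathbb E\sum_t\mu_t\sum_i\alpha_iz_{t,i}(\omega^+_{t,i}-\omega^-_{t,i}). \tag{8}$$
Put $h_i=|\xi_i|/\alpha_i$. By (5), $h_j\le N$ for $j\in[M]$. For $s\in S$,
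$$|\xi_s|\le|\theta_s-\hat y_s|+\eta/2\le2\sqrt N+3,$$
so $h_s\le N$ too. Thus $h_i\le e^\Lambda$ for all $i$.

Let $\omega_i^*$ be the final value of $\omega_i^+$ if $\xi_i\ge0$, and of $\omega_i^-$ otherwise. Although $\xi_s$ is random, $z_{t,s}$ is nonzero only if $s$ was revealed before round $t$, and in that case $\xi_s$ is already determined. When $z_{t,i}=0$, the weights of $i$ do not change. We may therefore apply Lemma 2.1 conditionally in each round, multiply by $h_i$, and sum. With Lemma 2.2(b), this gives
$$\mathbb E\sum_t\mu_tz_{t,i}\xi_i\le\mathbb E\big[h_i(\log\omega_i^*+\Lambda+13\Lambda)\big]\le\mathbb E\big[15\Lambda h_i+\omega_i^*\big]. \tag{9}$$
The last step uses $\log\omega\le\Lambda+e^{-\Lambda}\omega$ and $h_i\le e^\Lambda$. Since $\sum_i\omega_i^*\le\Omega$, equations (7)–(9) yield
$$2\,\mathbb E\sum_t\mu_t(\theta_{\rho(t)}-p_t)\le2+30\kappa\gamma\Lambda\frac{\|\beta\|_1}{\eta}+\frac{\eta}{12}\,\mathbb E\sum_{s\in S}|\xi_s|. \tag{10}$$

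*Step 3: rounding.* We claim that
$$|\xi_s|\le\frac{12}{\eta}(\theta_s-\hat y_s)^2+3\operatorname{dist}(f_s,\eta\mathbb Z). \tag{11}$$
Write $\delta=|\theta_s-\hat y_s|$, so that $|\xi_s|\le\delta+\eta/2$.

If $\delta\ge\eta/4$, then $|\xi_s|\le3\delta\le12\delta^2/\eta$.

If $\delta<\eta/4$, then $|f_s-r_s|<3\eta/4$, and every other point of $\eta\mathbb Z$ is farther than $\eta/4$ from $f_s$. Hence $\operatorname{dist}(f_s,\eta\mathbb Z)\ge\min(|\xi_s|,\eta/4)\ge|\xi_s|/3$. This proves (11).

Insert (11) into (10), and the result into the expectation of (6). The two terms $\mathbb E\|\theta-\hat y\|^2$ cancel, which proves the proposition. ∎

It remains to combine the experts. Let $\mathcal S$ be a family of subsets covering $K$, and let
$$\mathcal Q=\{(c,\eta)\in N^{-1}\mathbb Z^2:\ |c|\le1,\ 0<\eta\le2\},\qquad|\mathcal Q|\le6N^2.$$

---

**Aggregation algorithm $\mathcal A(\Phi,\mathcal S,\lambda)$.** Divide the data by $\lambda$, and multiply the final predictions by $\lambda$.

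Run one expert for each $e=(S,c,\eta)\in\mathcal S\times\mathcal Q$, with initial weight $W_e=1/(|\mathcal S||\mathcal Q|)$. In each round, with $x=\rho(t)$:

1. Call $e$ active if its region contains $x$.
2. Predict the $W$-weighted average $\hat\theta_x$ of the active predictions $\hat y^e_x$.
3. Multiply each active weight by $F\big((\hat y_x^e-\hat\theta_x)/26,\ y_x-\hat\theta_x\big)$.

---

**Proposition 2.4 (comparison with one expert).** *For every expert $e$ with region $S$,*
$$\mathbb E\|\hat\theta_S-\theta_S^*\|^2\le\mathbb E\|\hat y^e-\theta^*_S\|^2+52\log(|\mathcal S||\mathcal Q|).$$

*Proof.* In each round, $\sum_{e\text{ active}}W_e(\hat y^e_x-\hat\theta_x)=0$. By Lemma 2.1 the total weight is a supermartingale, so each final weight satisfies $\mathbb E\log W_e\le0$. Put $D_x=\hat y_x^e-\hat\theta_x$. The same lemma gives
$$\mathbb E\log W_e\ge-\log(|\mathcal S||\mathcal Q|)+\frac1{52}\,\mathbb E\sum_{x\in S}\big(2D_x(\theta_x^*-\hat\theta_x)-D_x^2\big).$$
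The summand equals $(\hat\theta_x-\theta_x^*)^2-(\hat y_x^e-\theta_x^*)^2$. ∎

## 3. A General Simultaneous Oracle Risk Bound

For $T\subset K$, let $\mathcal P_T$ be the set of partitions of $T$ into members of $\mathcal S$.

**Theorem 3.1 (general oracle risk bound).** *Under (1), the output of $\mathcal A(\Phi,\mathcal S,\lambda)$ satisfies, for every $T\subset K$,*
$$\mathbb E\|\hat\theta_T-\theta_T^*\|^2\le\inf_{P\in\mathcal P_T,\ \theta\in\mathbb R^T}\Big\{\|\theta-\theta^*_T\|^2+C\sum_{S\in P}\Big(\operatorname{Comp}(\theta_S)+\lambda^2\log(N|\mathcal S|)\Big)\Big\}.$$
*The number of arithmetic operations is polynomial in $N$, $M$ and $|\mathcal S|$.*

Three features of the bound deserve comment.

- The approximation error has coefficient one. Only the comparator $\theta$ needs to be nearly quantized, while $\theta^*$ is any bounded signal.
- Each piece $S$ has its own background level, step and representation. Shapes may overlap freely within a piece.
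- The factorization (2) remains valid on every subset of $K$, whereas a lower bound on eigenvalues need not. This is why the order of arrival does not matter.

Take $\lambda=1$, $\theta^*\in\{-1,1\}^K$ and $T\in\mathcal S$, with $|\mathcal S|$ polynomial in $N$. Since $\gamma\|\theta_T^*\|_\Phi\ge1$, the theorem bounds the risk on $T$ by $O(\gamma\Lambda\|\theta_T^*\|_\Phi)$. This is nearly optimal for every dictionary, even with unlimited computation.

**Theorem 3.2 (necessity of the factorization norm).** *For every nonzero $\Phi$ there is a nonempty $T\subset K$ with the following property. For $\sigma=0$, any fixed order and any online predictor, some $\theta^*\in\{-1,1\}^K$ satisfies*
$$\mathbb E\|\hat\theta_T-\theta_T^*\|^2\ge\frac{\gamma_2(\Phi)}{2\log(eN)}\,\|\theta^*_T\|_\Phi.$$

The signals in Theorem 3.2 have integer values but real coefficients. Whether efficient methods need the factor $\gamma_2$ for integer coefficients is a separate question. We prove Theorem 3.1 here, and the remaining results in the Appendix.

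*Proof of Theorem 3.1.* By scaling, take $\lambda=1$. It suffices to prove the bound for one $S\in\mathcal S$ and then sum over the pieces.

Fix $\theta\in\mathbb R^S$ and an admissible pair $(c,\eta)$ in (3). As before, assume $\|\theta-\theta_S^*\|^2\le4N$. Then $f=\theta-c$ satisfies $\|f\|_1\le4N$.

Choose $(c',\eta')\in\mathcal Q$ with $|c'-c|\le1/N$ and $\eta'=\lceil N\eta\rceil/N$. The comparator $\theta'=c'+f$ satisfies
$$\|\theta'-\theta_S^*\|^2\le\big(\|\theta-\theta_S^*\|+N^{-1/2}\big)^2\le\|\theta-\theta_S^*\|^2+5,$$
and $\|f\|_\Phi/\eta'\le\|f\|_\Phi/\eta$.

If $\eta<1/N$, then $\eta'\sum_s\operatorname{dist}(f_s,\eta'\mathbb Z)\le1$. Otherwise $\eta'\le2\eta$. In that case let $q_s$ be an integer nearest to $f_s/\eta$, so that $\eta|q_s|\le2|f_s|$. Then
$$\eta'\sum_s\operatorname{dist}(f_s,\eta'\mathbb Z)\le2\eta\sum_s\Big(\operatorname{dist}(f_s,\eta\mathbb Z)+\frac{|q_s|}{N}\Big)\le2\eta\sum_s\operatorname{dist}(f_s,\eta\mathbb Z)+16.$$
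Apply Propositions 2.3 and 2.4 to the expert $(S,c',\eta')$ and the comparator $\theta'$, and take the infimum over $(c,\eta)$.

For the running time, the vectors in (2) can be taken in $\mathbb R^N$. Each of the at most $6N^2|\mathcal S|$ experts then uses $O(N(N+M))$ operations per round. ∎

## 4. Online Aggregation over Sums of Rectangles (OASR)

Let $K=[n]^d$, where $n\ge2$ is a power of two. A rectangle is a product of intervals. It is dyadic if each interval has the form $((a-1)2^b,a2^b]$. We take $\mathcal S$ to be the dyadic rectangles, so $|\mathcal S|\le2^dN\le N^2$. The dictionary consists of the $N$ orthant indicators $\phi_a(x)=\mathbf 1\{x\ge a\}$, with the inequality read coordinatewise.

Put $\ell=(1+\log_2n)^d$. Each point lies in exactly $\ell$ dyadic rectangles. Each orthant is the disjoint union of a family $\mathcal D_a$ of at most $\ell$ dyadic rectangles. Hence
$$u_x=\ell^{-1/2}\big(\mathbf 1\{x\in R\}\big)_{R\in\mathcal S},\qquad v_a=\ell^{1/2}\big(\mathbf 1\{R\in\mathcal D_a\}\big)_{R\in\mathcal S} \tag{12}$$
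satisfy (2) with $\gamma=\ell$. We call the resulting algorithm OASR.

**Lemma 4.1 (computational complexity).** *OASR uses $O(\ell^2N^2|\mathcal Q|)=O(\ell^2N^4)$ arithmetic operations and table look-ups.*

### 4.1. Result for Sums of Rectangles in General Dimensions

For a signal $\theta$ on a rectangle, let $k(\theta)$ be the least $k$ for which
$$\theta=c+\eta\sum_{j=1}^k\pm\mathbf 1_{R_j},\qquad|c|\le\lambda,\quad0<\eta\le2\lambda, \tag{13}$$
with $k(\theta)=\infty$ if there is no such representation. The rectangles $R_j$ are arbitrary and may repeat.

**Theorem 4.2 (oracle inequality for overlapping rectangles).** *Under (1), OASR satisfies, for every $T\subset K$,*
$$\mathbb E\|\hat\theta_T-\theta^*_T\|^2\le\inf_{P\in\mathcal P_T,\ \theta\in\mathbb R^T}\Big\{\|\theta-\theta_T^*\|^2+C\lambda^2\log N\sum_{S\in P}\big(1+2^d\ell\,k(\theta_S)\big)\Big\}.$$
*The infimum may be extended to all rectangular partitions of $T$ if the penalty is multiplied by $2^d\ell$. In particular,*
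$$\frac1N\,\mathbb E\|\hat\theta-\theta^*\|^2\le\inf_\theta\Big\{\frac1N\|\theta-\theta^*\|^2+C_d\lambda^2\,\frac{(1+k(\theta))\log^{d+1}N}{N}\Big\}.$$

We make three comments.

1. Taking $k(\theta_S)=0$ on every piece recovers the piecewise constant bound of Chatterjee and Goswami (2022), under a finite variance assumption. For the striped signal of the introduction, the penalty falls from order $k^d$ to order $k$, up to logarithms.

2. The bound is local. Suppose $\theta^*$ has the form (13), and only $k_T$ of its terms are nonconstant on a rectangle $T$. Using any value of $\theta_T^*$ as the background shows that $k(\theta^*_T)\le2k_T$. The risk on $T$ is then $\lambda^2(1+k_T)$ up to logarithms.

3. Linear growth in $k$ is necessary. For $k\le N/2$, let $q=\lfloor\log_2\min(n,N/k)\rfloor$, and choose $k$ disjoint axis-parallel segments of $2^q$ points. On each, let $\theta^*=\lambda$ on an initial piece whose length is independently uniform on $\{0,\dots,2^q-1\}$, and let $\theta^*=0$ elsewhere. With $\sigma=0$, binary search reveals $kq$ values, each a fair coin given the past. Every predictor then has average risk at least $\lambda^2kq/4$.

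### 4.2. Result for Functions with Bounded Hardy–Krause Variation

Let $T$ be a rectangle with lowest corner $a$. The functions $\phi_b$, $b\in T$, restrict to a basis of $\mathbb R^T$. Write $\theta_T^*=\sum_{b\in T}\beta_b\phi_b$. The Hardy–Krause variation of $\theta^*$ on $T$ is $V_T=\sum_{b\ne a}|\beta_b|$. No quantization is assumed in the next result.

**Theorem 4.3.** *Under (1), OASR satisfies, for every dyadic rectangle $T$,*
$$\frac1{|T|}\,\mathbb E\|\hat\theta_T-\theta_T^*\|^2\le C_d\,\lambda^{4/3}\Big(\frac{V_T}{|T|}\Big)^{2/3}(\log N)^{(2d+2)/3}+\frac{C\lambda^2\log N}{|T|}.$$

Fang, Guntuboyina and Sen (2021) prove the batch rate $N^{-2/3}(\log N)^{(2d-1)/3}$ for least squares with a known variation bound, and show that it is minimax up to logarithms. Theorem 4.3 loses one logarithm against that rate, and adapts to the unknown variation on every dyadic rectangle. It settles the first-order Hardy–Krause case of the open problem mentioned in the introduction.

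## 5. Other Shapes and Other Designs

### 5.1. Result for Set Systems of Small Discrepancy

Let $\mathcal R$ be a family of $M$ nonempty subsets of $K$. Its hereditary discrepancy is
$$D=\max_{T\subset K}\ \min_{\chi\in\{-1,1\}^T}\ \max_{R\in\mathcal R}\Big|\sum_{s\in R\cap T}\chi_s\Big|.$$
Define $k_{\mathcal R}(\theta)$ by (13), now with $R_j\in\mathcal R$.

**Theorem 5.1.** *There is a polynomial time online predictor such that, under (1),*
$$\mathbb E\|\hat\theta-\theta^*\|^2\le\inf_\theta\Big\{\|\theta-\theta^*\|^2+C\lambda^2\,(1+k_{\mathcal R}(\theta))\,D\Lambda^2\Big\}.$$
*If each point lies in at most $\Delta$ members of $\mathcal R$, then $D\Lambda^2$ may be replaced by $\sqrt\Delta\,\Lambda$.*

### 5.2. Result for Random Design

Let $(X_i,Y_i)$, $i\le m$, be i.i.d. in $\mathbb R^d\times\mathbb R$, with $m\ge2$. Let $\nu$ be the law of $X_1$, and let $g^*$ be the regression function. Assume that $|g^*|\le\lambda$ and $\operatorname{Var}(Y_1\mid X_1)\le\lambda^2$. Let $\mathcal H_k$ consist of the functions (13) built from $k$ axis-parallel boxes in $\mathbb R^d$.

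**Theorem 5.2.** *For fixed $d$ there is an estimator $\hat g$, computable at any point in time polynomial in $m$, such that for every $\nu$,*
$$\mathbb E\|\hat g-g^*\|^2_{L^2(\nu)}\le\inf_{k\ge0}\ \inf_{g\in\mathcal H_k}\Big\{\|g-g^*\|_{L^2(\nu)}^2+C_d\lambda^2\,\frac{(1+k)\log^{d+1}m}{m}\Big\}.$$

Thus one efficient estimator competes at the fast rate with every fixed-step ensemble of boxes, under arbitrary dependence among the covariates.

## 6. Discussion

### 6.1. Comparison with Wavelet Shrinkage

A rectangle has at most $(1+2\log_2n)^d$ nonzero coefficients in the tensor product Haar basis. With the whole lattice observed under Gaussian noise, thresholding therefore has total risk $O_d(\sigma^2k\log^{d+1}N)$ on sums of $k$ rectangles (Donoho and Johnstone, 1994). That argument allows arbitrary heights. It relies on orthogonality, however, which fails on an adversarial subset of the lattice. For a common height, Theorem 4.2 attains the same order online, with $\lambda$ in place of $\sigma$.

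### 6.2. Computation Risk Tradeoff

A factor $N^2$ in the running time comes from the grid $\mathcal Q$. Propositions 2.3 and 2.4 hold for any grid. If the step and background level are known, one grid point suffices and the cost is $O(\ell^2N^2)$. This is still more than the near linear cost of the partition-based algorithm of Chatterjee and Goswami (2022).

### 6.3. Open Problems

1. Can the penalty $k\,\mathrm{polylog}\,N$ be attained efficiently for rectangles with arbitrary heights in $[-\lambda,\lambda]$? If the heights are multiples of $2^{-b}\lambda$, our bound is of order $k2^b$. In general we obtain only $\min(k^d,k^{2/3}N^{1/3})$, up to logarithms. Small $\gamma_2$ alone is unlikely to suffice, since any real dictionary can be rescaled to have $\gamma_2=1$.

2. Can Theorem 4.2 be attained in near linear time?

3. Is there an analogue for sums of hinge functions, whose values are not quantized?

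## 7. Appendix

### 7.1. Proof of Theorem 3.2

We use the dual formula for the factorization norm (Lee, Shraibman and Špalek, 2008). It says that $\gamma_2=\gamma_2(\Phi)$ is the maximum of the sum of the singular values of $P^{1/2}\Phi Q^{1/2}$, over nonnegative diagonal matrices $P,Q$ of trace one.

Fix a maximizing pair, with singular values $s_1\ge s_2\ge\cdots$. Put $H=\log(eN)\ge\sum_{i\le N}1/i$. Then $s_q\ge\gamma_2/(qH)$ for some $q\le N$. Let $k=\lceil q/2\rceil$, and let $a_x$, $x\in K$, be the rows of $\Phi Q^{1/2}$. For any subspace $E$ of dimension less than $k$, the Eckart–Young theorem gives
$$\max_x\operatorname{dist}(a_x,E)^2\ge\sum_xP_{xx}\operatorname{dist}(a_x,E)^2\ge\sum_{i\ge k}s_i^2\ge\frac q2s_q^2\ge\frac{\gamma_2^2}{4kH^2}. \tag{14}$$

Choose $k$ rows spanning a parallelepiped of maximal volume, which is positive by (14). Let $T$ index these rows, and let $A$ be the matrix they form. By maximality and (14), each row of $A$ has squared distance at least $\gamma_2^2/(4kH^2)$ from the span of the others. The diagonal entries of $(AA^\top)^{-1}$ are the reciprocals of these squared distances. Hence
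$$\operatorname{tr}(AA^\top)^{-1}\le4k^2H^2/\gamma_2^2.$$

Draw $\theta^*$ uniformly from $\{-1,1\}^K$. Put $g=A^\top(AA^\top)^{-1}\theta_T^*$ and $\beta=Q^{1/2}g$. Then $\Phi\beta=\theta^*$ on $T$, and $\|\beta\|_1\le\|g\|$ by Cauchy–Schwarz. Therefore
$$\mathbb E\|\theta^*_T\|_\Phi\le\big(\operatorname{tr}(AA^\top)^{-1}\big)^{1/2}\le2kH/\gamma_2.$$
Each value of $\theta^*$ is independent of its prediction, so the average risk on $T$ is at least $k$. The asserted inequality thus holds on average over $\theta^*$, and hence for some $\theta^*$. ∎

### 7.2. Proof of Lemma 4.1

In each round, $\ell|\mathcal Q|$ experts are active. Each holds at most $2N$ vectors, stored by their nonzero entries. Since $u_x$ has $\ell$ nonzero entries, each inner product and update costs $O(\ell)$. Over $N$ rounds the total is $O(\ell^2N^2|\mathcal Q|)$.

Initialization costs $O(N\ell)$ for each of at most $2^dN|\mathcal Q|$ experts. This is within the same bound because $2^d\le\ell$. ∎

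### 7.3. Proof of Theorem 4.2

By inclusion–exclusion, the indicator of a rectangle is a signed sum of at most $2^d$ orthant indicators. If $\theta_S$ has the form (13), then $\|\theta_S-c\|_\Phi\le2^d\eta k$, and $\theta_S-c$ takes values in $\eta\mathbb Z$. Thus
$$\operatorname{Comp}(\theta_S)\le\lambda^2\ell\Lambda2^dk(\theta_S).$$
Both $\Lambda$ and $\log(N|\mathcal S|)$ are $O(\log N)$, so Theorem 3.1 gives the first claim.

Every rectangle splits into at most $(2\log_2n)^d\le2^d\ell$ dyadic rectangles, and $k(\cdot)$ does not increase under restriction. This gives the second claim. The last display is the case $T=K$, $P=\{K\}$. ∎

### 7.4. Proof of Theorem 4.3

Apply Theorem 3.1 with $P=\{T\}$ and $\theta=\theta_T^*$. Let $c$ be the value at the lowest corner of $T$, so that $\|\theta-c\|_\Phi\le V_T$. Put $B=\lambda^2\ell\Lambda V_T$. For $0<\eta\le2\lambda$,
$$\operatorname{Comp}(\theta)\le B/\eta+\eta^2|T|/2.$$
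If $B=0$, let $\eta\to0$. If $0<(B/|T|)^{1/3}\le2\lambda$, take this value for $\eta$ to obtain $\operatorname{Comp}(\theta)\le\frac32B^{2/3}|T|^{1/3}$. In the remaining case, $B^{2/3}|T|^{1/3}\ge4\lambda^2|T|$, which bounds the risk trivially. ∎

### 7.5. Proof of Theorem 5.1

Let $\Phi$ consist of the indicators of the members of $\mathcal R$, and take $\mathcal S=\{K\}$. Matoušek, Nikolov and Talwar (2020) prove that a system of $M$ sets with hereditary discrepancy $D$ satisfies $\gamma_2(\Phi)\le CD\log(2M)$. Apply Theorem 3.1 with $\gamma\le2\gamma_2(\Phi)$, using $\operatorname{Comp}(\theta)\le\lambda^2\gamma\Lambda k_{\mathcal R}(\theta)$.

For the second claim, let $u_s$ be row $s$ of $\Phi$ divided by $\sqrt\Delta$, and let $v_j$ be $\sqrt\Delta$ times the $j$th coordinate vector. This shows that $\gamma_2(\Phi)\le\sqrt\Delta$. ∎

### 7.6. Proof of Theorem 5.2

Let $n$ be the least power of two with $n\ge m+1$. Given a query $x$, replace each coordinate of $X_1,\dots,X_m,x$ by its rank among the distinct values of that coordinate. This maps the points into $[n]^d$. Each box selects the same points as some lattice rectangle, or selects none.

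Run the algorithm on these $N=m+1$ points with a single region, using the $n^d$ orthants and the factorization (12). For $t\le m+1$, let $\hat g_t(x)$ be its prediction at $x$ after it has received $(X_1,Y_1),\dots,(X_{t-1},Y_{t-1})$. Define
$$\hat g=\frac1{m+1}\sum_{t=1}^{m+1}\hat g_t.$$

Add an independent pair $(X_{m+1},Y_{m+1})$, and let $\hat\theta_t$ be the online predictions when all $m+1$ pairs are processed in order. The rank map is symmetric in the covariates. Exchanging pairs $t$ and $m+1$ therefore gives
$$\mathbb E\|\hat g_t-g^*\|^2_{L^2(\nu)}=\mathbb E\big(\hat\theta_t-g^*(X_t)\big)^2.$$
Conditionally on the covariates, (1) holds with $\sigma=\lambda$. For $g\in\mathcal H_k$, Theorem 3.1 and the calculation in Section 7.3 give, after averaging over the covariates,
$$\sum_{t=1}^{m+1}\mathbb E\big(\hat\theta_t-g^*(X_t)\big)^2\le(m+1)\|g-g^*\|_{L^2(\nu)}^2+C_d\lambda^2(1+k)\log^{d+1}m.$$
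Divide by $m+1$ and apply Jensen's inequality. ∎
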